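# Active Sets and the Size of Low Rank Preconditioners along the Central Path of the Conic Bundle Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods for the conic bundle subproblem solve KKT systems whose matrix is the proximal term plus a Gram matrix. A low rank preconditioner needs one column for each large eigenvalue of the Gram part. In Helmberg's experiments this number grows from zero to the active dimension. We ask how far it can overshoot on the way. The active set of the solution alone gives no bound, but the active sets of centers within twice the square root of the duality gap do. A semidefinite model of order $h$ with active rank $r$ in this sense needs $O(rh)$ columns. A polyhedral model with $n$ minorants, $k$ of them active, needs $O(\sqrt{kn})$. Both bounds are sharp and hold for every barrier parameter without regularity assumptions. For polyhedral models, weighting the path by leverage scores removes the overshoot. Every KKT system then needs only $O(k)$ columns, and halving the barrier parameter takes $O(\sqrt k\ln^3n)$ Newton steps.

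## 1 Introduction

For large scale semidefinite programs the spectral bundle method [7] replaces the maximum eigenvalue function by a cutting model on a small subspace. Each iteration computes a proximal point of this model by an interior point method, and for larger models the linear algebra of this method dominates the work. Helmberg [6] proposed to solve its KKT systems iteratively with a low rank preconditioner. In his experiments the preconditioner is almost empty for large barrier parameters and grows to the active part of the model as the parameter decreases. He concludes that the active set matters more than the model size.

The end of this development is well understood. Analyses such as [5, 12, 13] rest on a separation of the eigenvalues of the scaling matrix, which sets in once the barrier parameter is small enough for the instance at hand. A solver, however, has to pass through all earlier iterates as well. We ask whether the preconditioner can be much larger in the middle of the path than at its end, and whether another path avoids this.

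Section 2 sets up the KKT system and introduces the main idea. An iterate with duality gap $\varepsilon$ locates the solution only up to distance $\sqrt\varepsilon$. We therefore measure activity over all centers within distance $2\sqrt\varepsilon$ of the given one. Balls of this size are familiar from safe screening [3], where each constraint is tested separately. Here only constraints that are active *simultaneously* count. The key step, Lemma 2, is a quantitative form of the rank reduction argument used by Friedland and Loewy [4]. Its chain of nearest points on successive faces is in the spirit of Rogers [10].

Section 3 contains the bounds. By Theorems 3 and 4, the number of columns needed near the central path is at most of the order of the *geometric mean* of model size and active dimension. For polyhedral models, Theorem 5 replaces the worst nearby center by the average over a Gaussian perturbation of the center. The results also bound the effective dimension, which governs the size of Nyström preconditioners in interior point methods [2]. We know of no earlier bounds of this kind that hold along the entire path.

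Section 4 shows that for polyhedral models the overshoot is caused by the uniform weights of the logarithmic barrier. We adapt the weighted path following of Lee and Sidford [8], in the primal-dual form of van den Brand, Lee, Sidford and Song [1], to the proximal setting. The weights, the mixed norm and the contraction argument are theirs. In those works the total weight is of the order of the rank of the constraint matrix. The new point, Theorem 9, is that here it is of the order of the *active set*. This bounds the preconditioner and also replaces the square root of the rank in the iteration count by the square root of the active set size.

Section 5 gives instances that attain the bounds of Section 3, and Section 6 lists what remains open.

**Notation.** $\mathbb S^h$ denotes the symmetric matrices of order $h$ with trace inner product $\langle\cdot,\cdot\rangle$, Frobenius norm $\|\cdot\|_F$ and Loewner order $\preceq$. For vectors, $\|\cdot\|$ is the Euclidean norm, $\|u\|_w^2=\sum_iw_iu_i^2$ with inner product $\langle\cdot,\cdot\rangle_w$, and $\mathbf 1$ is the vector of all ones. Products, quotients, powers and logarithms of vectors are taken componentwise, and $\circ$ is the Hadamard product of matrices. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

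## 2 The KKT System and the Subproblems of Close Centers

Let $B_0\in\mathbb S^h$ and let $B\colon\mathbb R^m\to\mathbb S^h$ be linear with adjoint $B^\top$. The unconstrained bundle subproblem with center $\hat y$ reads
$$\min_{y\in\mathbb R^m}\ f(y)+\tfrac12\|y-\hat y\|^2,\qquad f(y)=\lambda_{\max}(B_0+By).$$
A general proximal term, trace value and linear offset reduce to this form by a change of variables. Block diagonal data cover products of nonnegative and semidefinite cones. Consider the conditions
$$y=\hat y-B^\top X,\qquad \operatorname{tr}X=1,\qquad Z=\zeta I-B_0-By,\qquad X,Z\succeq0. \tag{1}$$
A solution of (1) is optimal if and only if $\langle X,Z\rangle=0$. In that case $y$, $Z$ and the aggregate $B^\top X$ are unique, and $\ker Z$ is the active eigenspace.

An *iterate* is a solution of (1) with $X,Z\succ0$. Its gap and centrality are
$$\varepsilon=\langle X,Z\rangle,\qquad \gamma=h\,\lambda_{\min}(XZ)/\varepsilon\in(0,1].$$
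On the central path $XZ=\mu I$ and $\gamma=1$. Let $W\succ0$ with $WZW=X$ be the Nesterov–Todd scaling. The square of $W^{-1/2}XW^{-1/2}=W^{1/2}ZW^{1/2}$ is similar to $XZ$, so
$$W\preceq\sqrt{h/(\gamma\varepsilon)}\;X. \tag{2}$$
The Schur complemented KKT matrix of [6] is $H=I+VV^\top$, where
$$\|V^\top v\|^2=\min_{t\in\mathbb R}\|W^{1/2}(Bv-tI)W^{1/2}\|_F^2. \tag{3}$$
Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $V$, and for a threshold $\rho>0$ put
$$N_\rho=|\{i:\sigma_i^2>\rho\}|,\qquad d=\operatorname{tr}(I-H^{-1})=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}.$$

The number $N_\rho$ is the least number of columns of $\hat V$ for which $\hat H=I+\hat V\hat V^\top$ can satisfy $\hat H\preceq H\preceq(1+\rho)\hat H$. Indeed, the truncated singular value decomposition achieves this, while with fewer columns some nonzero vector in the span of the first $N_\rho$ eigenvectors is orthogonal to $\hat V$. The *effective dimension* $d$ satisfies $N_\rho\le(1+1/\rho)d$.

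**Lemma 1.** *Let $(y,\zeta,X,Z)$ be an iterate, let $(y',\zeta',X',Z')$ be optimal for the center $\hat y+v$, and put $q=B^\top(X'-X)$. Then $y'-y=v-q$ and*
$$\langle X,Z'\rangle+\|q\|^2\le\varepsilon+\langle q,v\rangle .$$
*In particular, $\|v\|\le2\sqrt\varepsilon$ implies $\langle X,Z'\rangle\le2\varepsilon$.*

**Proof.** The first claim follows from (1). Because $\operatorname{tr}(X'-X)=0$,
$$\varepsilon-\langle X,Z'\rangle-\langle X',Z\rangle=\langle X'-X,Z'-Z\rangle=-\langle q,v-q\rangle .$$
Now use $\langle X',Z\rangle\ge0$ and $\langle q,v\rangle-\|q\|^2\le\|v\|^2/4$. ∎

For $v=0$ the lemma says that $y$ lies within $\sqrt\varepsilon$ of the solution. Given an iterate, call a center *close* if its distance to $\hat y$ is at most $2\sqrt\varepsilon$. The *active rank* is
$$r=\max\{\dim\ker Z' : Z'\text{ is the optimal slack of a close center}\}.$$

The model is *polyhedral* if all matrices are diagonal. We then write $n=h\ge2$, use vectors $x,z$ for the diagonals, and denote the subgradients of the $n$ minorants by $g_1,\dots,g_n$. In this case let $k\le r$ be the largest number of affinely independent subgradients that are active at the solution of one close center. For sufficiently small $\varepsilon$, both $r$ and $k$ take their values at $\hat y$ itself.

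Fix an optimal solution $(y^*,\zeta^*,X^*,Z^*)$ for $\hat y$ and put
$$g^*=B^\top X^*,\qquad \tilde Bv=Bv-\langle g^*,v\rangle I .$$
Then $\langle X^*,\tilde Bv\rangle=0$ for all $v$. The next lemma finds a close center whose solution lies deep inside a face on which $f$ is affine.

**Lemma 2.** *Let $\delta^2=4\varepsilon/r$, or $\delta^2=4\varepsilon/k$ in the polyhedral case. There is a close center for which $X^*$ is optimal, with optimal slack $Z'$, such that the subspace $L=\{v:\tilde Bv\text{ vanishes on }\ker Z'\}$ satisfies*
$$-Z'\preceq\tilde Bv\preceq Z'\qquad\text{for all }v\in L\text{ with }\|v\|\le\delta. \tag{4}$$
*The codimension of $L$ is less than $rh-\binom r2$, and less than $k$ in the polyhedral case.*

**Proof.** Put $Z(v)=Z^*-\tilde Bv$. Whenever $Z(v)\succeq0$, the point $(y^*+v,\ \zeta^*+\langle g^*,v\rangle,\ X^*,\ Z(v))$ is optimal for the center $\hat y+v$.

Start with $v_0=0$. Given $v_j$ with $Z(v_j)\succeq0$, let $K_j=\ker Z(v_j)$ and $L_j=\{v:\tilde Bv\text{ vanishes on }K_j\}$. For $u\in L_j$ the matrix $Z(v_j+u)$ vanishes on $K_j$. Let $\delta_j\in(0,\infty]$ be the least norm of a $u\in L_j$ for which it fails to be positive definite on $K_j^\perp$. Then $Z(v_j\pm u)\succeq0$ for all $u\in L_j$ with $\|u\|\le\delta_j$. If $\delta_j\ge\delta$ we stop, and (4) holds for $Z'=Z(v_j)$.

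Otherwise let $u_j$ attain $\delta_j$ and put $v_{j+1}=v_j+u_j$. Then $K_{j+1}\supsetneq K_j$ and $L_{j+1}\subseteq L_j$. For $u\in L_{j+1}$ the matrix $Z(v_j+u_j+u)$ vanishes on $K_{j+1}$, so minimality gives $\|u_j+u\|\ge\|u_j\|$. Hence $u_j\perp L_{j+1}$. The steps are therefore mutually orthogonal, and
$$\|v_j\|^2\le j\delta^2,\qquad \dim K_j\ge j+1,\qquad \operatorname{codim}L_j\ge j .$$
After $r$ steps we would reach a close center with $\dim K_r>r$. So the process stops earlier, at a close center.

In the polyhedral case $L_j^\perp$ is spanned by the $g_i-g^*$ with $i$ active, and $g^*$ is a convex combination of these $g_i$. Thus $1+\operatorname{codim}L_j$ is the number of affinely independent active subgradients. The process stops before step $k$, and $\operatorname{codim}L<k$.

In general, the matrices vanishing on $\ker Z'$ form a subspace of $\mathbb S^h$ of codimension at most $rh-\binom r2$. Both this subspace and the range of $\tilde B$ lie in the hyperplane orthogonal to $X^*$, which reduces the codimension of $L$ by one. ∎

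## 3 Bounding the Number of Columns by the Active Set

### 3.1 Semidefinite Models

**Theorem 3.** *Every iterate satisfies*
$$\sum_{i\ge rh-\binom r2}\sigma_i^2\le\frac{rh}{\gamma},\qquad\text{and hence}\qquad N_\rho<rh-\binom r2+\frac{rh}{\gamma\rho}.$$

**Proof.** Take $Z'$, $L$ and $\delta^2=4\varepsilon/r$ from Lemma 2. Work in an orthonormal eigenbasis of $W^{1/2}Z'W^{1/2}$, with eigenvalues $\lambda_1,\dots,\lambda_h$, and put $A(v)=W^{1/2}(\tilde Bv)W^{1/2}$. For $v\in L$ with $\|v\|\le\delta$, relation (4) gives $-\operatorname{Diag}(\lambda)\preceq A(v)\preceq\operatorname{Diag}(\lambda)$, and therefore $A(v)_{ab}^2\le\lambda_a\lambda_b$.

So the linear functional $v\mapsto A(v)_{ab}$ on $L$ has squared norm at most $\lambda_a\lambda_b/\delta^2$. For an orthonormal basis $(v_j)$ of $L$, relations (3), (2) and Lemma 1 now yield
$$\sum_j\|V^\top v_j\|^2\le\sum_{a,b}\sum_jA(v_j)_{ab}^2\le\frac{\langle W,Z'\rangle^2}{\delta^2}\le\frac h{\gamma\varepsilon}\,(2\varepsilon)^2\,\frac r{4\varepsilon}=\frac{rh}\gamma .$$
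The left hand side is the trace of $VV^\top$ on $L$. By interlacing it is at least $\sum_{i>\operatorname{codim}L}\sigma_i^2$. ∎

The term $rh-\binom r2$ counts the Kronecker eigenvectors of [6], mixed ones included, that involve one of $r$ given directions. On the central path and for the threshold $\rho=10$ used there, fewer than $1.1\,rh$ columns suffice. Their Gram matrix costs as much as $O(r^2)$ products with a dense $B$, whereas the Schur complement of the direct solver costs as much as order $h^2$ such products.

By interlacing, the theorem also bounds the number of columns that survive the truncation step in [6]. It does not bound the number that the selection heuristic proposes before truncation, since those may be nearly parallel.

### 3.2 Polyhedral Models

For polyhedral models a stronger bound holds, and it extends to iterates far from the central path. Put $\bar g_i=(g_i,-1)\in\mathbb R^{m+1}$. For a scaling vector $s>0$ define
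$$\bar H(s)=\begin{bmatrix}I_m&0\\0&0\end{bmatrix}+\sum_{i=1}^ns_i\bar g_i\bar g_i^\top,\qquad \ell_i(s)=s_i\,\bar g_i^\top\bar H(s)^{-1}\bar g_i\in(0,1].$$
The $\ell_i$ are the *leverage scores*. If no argument is given, $s=x/z$ is meant. By (3), the leading $m\times m$ block of $\bar H^{-1}$ is $H^{-1}$, so
$$\sum_i\ell_i=m+1-\operatorname{tr}H^{-1}=d+1 .$$
The bounds will depend on how the gap is distributed relative to these scores,
$$\Theta=\max_i\frac{\varepsilon\,\ell_i}{x_iz_i}\le\frac n\gamma .$$

**Theorem 4.** *Every iterate of a polyhedral model satisfies*
$$\sum_{i\ge k}\sigma_i\le\sqrt{kn/\gamma},\qquad N_\rho<k+\sqrt{\frac{kn}{\gamma\rho}},\qquad d+1\le k+\sqrt{k\Theta}.$$

**Proof.** Take $z'$, $L$ and $\delta^2=4\varepsilon/k$ from Lemma 2, and let $\tilde g_i$ be the orthogonal projection of $g_i-g^*$ onto $L$. By (4), $\|\tilde g_i\|\le z_i'/\delta$. Lemma 1 then gives
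$$\sum_ix_i\|\tilde g_i\|\le2\varepsilon/\delta=\sqrt{k\varepsilon}. \tag{5}$$

Let $A$ have rows $\sqrt{x_i/z_i}\,\tilde g_i^\top$. By (3), $\|V^\top v\|\le\|Av\|$ on $L$, so $\sigma_{i+k-1}\le\sigma_i(A)$. The sum of the singular values of $A$ is at most the sum of its row norms, which by (2) and (5) is at most $\sqrt{kn/\gamma}$. This proves the first two claims.

For the third, note that $\bar L=\{(v,\langle g^*,v\rangle):v\in L\}$ has codimension at most $k$ in $\mathbb R^{m+1}$. Choose an $\bar H$-orthonormal basis $(u_j)$ whose first members span $\bar L$. Then $\ell_i=s_i\sum_j\langle\bar g_i,u_j\rangle^2$. Let $\ell_i'$ be the part of this sum that belongs to $\bar L$. Since $\sum_is_i\langle\bar g_i,u_j\rangle^2\le1$ for each $j$,
$$d+1\le k+\sum_i\ell_i' .$$
For $u=(v,\langle g^*,v\rangle)\in\bar L$ we have $\langle\bar g_i,u\rangle=\langle\tilde g_i,v\rangle$ and $u^\top\bar Hu\ge\|v\|^2$. Hence
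$$\ell_i'=s_i\max_{0\ne u\in\bar L}\frac{\langle\bar g_i,u\rangle^2}{u^\top\bar Hu}\le\frac{x_i}{z_i}\|\tilde g_i\|^2 .$$
Also $\ell_i'\le\ell_i\le\Theta x_iz_i/\varepsilon$. The geometric mean of the two bounds gives $\ell_i'\le\sqrt{\Theta/\varepsilon}\;x_i\|\tilde g_i\|$, and (5) completes the proof. ∎

### 3.3 Random Centers

For large gaps the ball of close centers is large, and its worst center may be untypical. For polyhedral models an average can be used instead. Let $\omega$ be a standard Gaussian vector in $\mathbb R^m$, let $(y',\zeta',x',z')$ be optimal for the center $\hat y+\theta\omega$, and put
$$k(\theta)=1+\mathbb E\dim\partial f(y'),\qquad \bar k=\sup_{\theta>0}k(\theta)\le\min\{n,m+1\}.$$
So $k(\theta)$ is the expected number of affinely independent active subgradients at noise level $\theta$. The number $\bar k$ depends on the instance only. The noise merely serves to define it, and all iterates below belong to the unperturbed subproblem.

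We use the degrees of freedom formula of statistics, cf. [9],
$$k(\theta)=1+\theta^{-1}\,\mathbb E\langle B^\top x',\omega\rangle. \tag{6}$$
To see it, fix an active index set. The points with exactly this active set form a relatively open set $F$. Their common subdifferential $G$ is parallel to the orthogonal complement of the direction space of $F$ and has its full dimension. The finitely many open sets $F+\operatorname{ri}G$ cover almost all centers. On each of them the Jacobian of the aggregate is an orthogonal projector of rank $\dim G$. The aggregate is a Lipschitz function of the center, so Gaussian integration by parts gives (6).

**Theorem 5.** *Every iterate of a polyhedral model satisfies*

(a) $d\le32\bar k+51\sqrt{\bar k\,\Theta\ln(8n)}$,

(b) $k(\theta)\le2d+3+\varepsilon/\theta^2$ *whenever* $\theta^2\le\varepsilon/(8\Theta\ln(6n^3))$.

**Proof.** Put $J=I-H^{-1}$, $u=\bar H^{-1}(\omega,0)$ and $\nu_i=\langle\bar g_i,u\rangle/z_i$. The first $m$ coordinates of $u$ are $H^{-1}\omega$. Each $\nu_i$ is a centered Gaussian with variance at most
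$$\bar g_i^\top\bar H^{-1}\bar g_i/z_i^2=\ell_i/(x_iz_i)\le\Theta/\varepsilon .$$

(a) Assume $d\ge32$ and choose $\theta^2=\varepsilon/\bar k$. With $q=B^\top(x'-x)$, Lemma 1 and (6) give
$$\mathbb E\big[\langle x,z'\rangle+\|q\|^2\big]\le\varepsilon+\theta^2\bar k=2\varepsilon .$$
The vector $u'=(y'-y,\zeta'-\zeta)$ satisfies $\langle\bar g_i,u'\rangle=z_i-z_i'$. Expanding $u^\top\bar Hu'=\langle\omega,y'-y\rangle$ yields
$$\langle J\omega,\theta\omega-q\rangle=\sum_i\nu_ix_i(z_i-z_i').$$
Because $J^2\preceq J$, we have $\langle J\omega,q\rangle\le\frac\theta2\langle J\omega,\omega\rangle+\frac1{2\theta}\|q\|^2$. Therefore
$$\langle J\omega,\omega\rangle\le\frac{\|q\|^2}{\theta^2}+\frac2\theta\|\nu\|_\infty\big(\varepsilon+\langle x,z'\rangle\big).$$
Each of the three conditions
$$\langle x,z'\rangle+\|q\|^2\le8\varepsilon,\qquad\|\nu\|_\infty^2\le2\ln(8n)\Theta/\varepsilon,\qquad\langle J\omega,\omega\rangle\ge d/2$$
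fails with probability at most $1/4$. This follows from Markov's inequality, a union bound, and Chebysh's inequality with mean $d$ and variance at most $2d$, respectively. An $\omega$ satisfying all three gives $d/2\le8\bar k+18\sqrt{2\bar k\Theta\ln(8n)}$.

(b) Directions orthogonal to all $g_i$ play no role, so assume $m\le n$. The optimal value $\Phi$ is a convex function of the center, and its gradient is the aggregate. By (6), convexity and Jensen's inequality,
$$\theta^2(k(\theta)-1)\le\mathbb E\,\Phi(\hat y+2\theta\omega)-\mathbb E\,\Phi(\hat y+\theta\omega)\le\mathbb E\,\Phi(\hat y+2\theta\omega)-\Phi(\hat y).$$
Let $\chi$ be the indicator of the event $2\theta\|\nu\|_\infty\le1$. A union bound gives $\mathbb P(\chi=0)\le1/(3n^2)$. Since $\mathbb E\|\omega\|^4\le3n^2$, this implies $\mathbb E(1-\chi)\|\omega\|^2\le1$.

The point $(y,\zeta)+2\theta\chi u$ has slacks $z_i(1-2\theta\chi\nu_i)\ge0$, so it gives an upper bound on $\Phi(\hat y+2\theta\omega)$. Terms that are odd in $\omega$ have mean zero, and hence
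$$\mathbb E\,\Phi(\hat y+2\theta\omega)\le\zeta+\tfrac12\|y-\hat y\|^2+2\theta^2\,\mathbb E\|\omega-\chi H^{-1}\omega\|^2\le\Phi(\hat y)+\varepsilon+2\theta^2(d+1).$$
The last step uses that $\varepsilon$ is the duality gap and that $\mathbb E\|J\omega\|^2\le d$. ∎

## 4 A Path Following Method without Overshoot

In the bound $d+1\le k+\sqrt{k\Theta}$ the model size enters only through $\Theta$. If $x_iz_i$ is roughly proportional to $\ell_i$, then $\Theta=O(d+1)$, and the bound turns into $d=O(k)$. We now show that a method in the style of [1, 8] maintains this proportion. The model is polyhedral throughout this section.

Let $\alpha=1/(4\ln(2n))\le1/5$ and $\beta=c_0\alpha\le0.1$ for a small absolute constant $c_0$. Define
$$w(s)=\ell(s)+\tfrac1n\mathbf 1,\qquad\|u\|_{[s]}=\|u\|_\infty+\tfrac{10}\alpha\|u\|_{w(s)}.$$
With an iterate and a parameter $\mu>0$ associate
$$\pi=xz/\mu,\qquad s=\pi^{-\alpha}x/z,\qquad\psi=\ln\pi-\ln w(s). \tag{7}$$
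The vector $\psi$ is the deviation from the weighted path.

**Algorithm 6** (Leverage weighted path following)

**Input:** $B_0$, $B$, $\hat y$, target gap $\bar\varepsilon$.

**Output:** an iterate with gap at most $\bar\varepsilon$.

1. Set $x=\mathbf 1/n$ and $y=\hat y-B^\top x$. Let $\Lambda$ be the difference between the largest and the smallest minorant value at $y$, plus $\max_i\|g_i-B^\top x\|^2$. If $\Lambda=0$, then $y$ is optimal. Otherwise set $\mu=C_0\Lambda/\alpha^2$ for a large absolute constant $C_0$, and choose $\zeta$ so that $\min_iz_i=2\mu$.
2. While $\langle x,z\rangle>\bar\varepsilon$:
   - (a) Compute $s$ and $\psi$ by (7).
   - (b) Solve $\Delta y=-B^\top\Delta x$, $\ \mathbf 1^\top\Delta x=0$, $\ \Delta z=\Delta\zeta\,\mathbf 1-B\Delta y$ together with
   $$(1-\alpha)\Delta x/x+(1+\alpha)\Delta z/z=-(1-\alpha^2)\psi .$$
   - (c) Take the full step and multiply $\mu$ by $\exp(-\beta^2/\|\mathbf 1\|_{[s]})$.

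Eliminating $\Delta x$ and $\Delta z$ in step 2(b) leaves a system with matrix $\bar H(\frac{1+\alpha}{1-\alpha}\frac xz)$. This is the usual KKT system with $VV^\top$ scaled by at most $3/2$, so its effective dimension is at most $3d/2$.

**Lemma 7.** *For all $s,s'>0$ we have $\ell(s')\le\exp(2\|\ln s'-\ln s\|_\infty)\,\ell(s)$. With $\alpha'=\alpha/(1-\alpha^2)$, the Jacobian $M(s)$ of $\ln w$ with respect to $\ln s$ satisfies*
$$\|(M(s)-\alpha'I)u\|_{[s]}\le(1-0.9\alpha)\|u\|_{[s]}\qquad\text{for all }u.$$

**Proof.** The first claim follows from $\bar H(s')\succeq\exp(-\|\ln s'-\ln s\|_\infty)\bar H(s)$.

Let $P_{ij}=\sqrt{s_is_j}\,\bar g_i^\top\bar H(s)^{-1}\bar g_j$ and abbreviate $\ell=\ell(s)$, $w=w(s)$. Then $0\preceq P\preceq I$ and $P_{ii}=\ell_i$, so $\sum_jP_{ij}^2\le\ell_i$ and $P_{ij}^2\le\ell_i\ell_j$. Differentiation gives
$$\operatorname{Diag}(w)M=\operatorname{Diag}(\ell)-P\circ P .$$
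This symmetric matrix is positive semidefinite by diagonal dominance. It is at most $\operatorname{Diag}(w)$ because $P\circ P\succeq0$. As $\alpha\le\alpha'\le1-\alpha$, we get $\|(M-\alpha'I)u\|_w\le(1-\alpha)\|u\|_w$.

By Cauchy–Schwarz, $|\sum_jP_{ij}^2u_j|\le\ell_i\|u\|_w$. Together with $\ell_i/w_i\in[0,1]$ this gives $\|(M-\alpha'I)u\|_\infty\le(1-\alpha)\|u\|_\infty+\|u\|_w$. Adding $10/\alpha$ times the previous estimate proves the claim. ∎

**Lemma 8.** *For suitable $c_0$ and $C_0$, all points generated by Algorithm 6 are iterates with $\|\psi\|_{[s]}\le\beta$. They satisfy*
$$\ell(x/z)\le2\pi,\qquad\mathbf 1^\top w(s)\le3(d+1),\qquad\varepsilon/\mu=\mathbf 1^\top\pi\le3(d+1). \tag{8}$$

**Proof.** We first check that $\|\psi\|_\infty\le\beta$ implies (8). In this case $\pi$ and $w=w(s)$ agree up to a factor $e^\beta$. Thus $\|\ln\pi\|_\infty\le\ln(2n)$, and $s$ and $x/z$ agree up to a factor $e^{1/4}$. By Lemma 7 their leverage scores agree up to a factor $e^{1/2}$. Now (8) follows from $e^{0.6}\le2$ and $e^{0.1}(e^{1/2}+1)\le3$.

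*Initial point.* Componentwise, $\ln\pi=\ln(2/n)+O(\Lambda/\mu)$ and $\ln s=\ln s_0+O(\Lambda/\mu)$, where $s_0=(n/2)^\alpha/(2n\mu)\le1/(n\mu)$. For the constant scaling $s_0\mathbf 1$, with Schur complement $H_0\succeq I$, block elimination gives
$$\ell_i(s_0\mathbf 1)=\tfrac1n+s_0(g_i-B^\top x)^\top H_0^{-1}(g_i-B^\top x)\in\Big[\tfrac1n,\tfrac{1+\Lambda/\mu}n\Big].$$
Hence $\|\psi\|_\infty=O(\Lambda/\mu)$ and $\mathbf 1^\top w=O(1)$. So $\|\psi\|_{[s]}=O(\alpha/C_0)$, which is at most $\beta$ if $C_0$ is large in terms of $c_0$.

*Size of the step.* Suppose $\|\psi\|_{[s]}\le\beta$. Put $\xi=\Delta x/x$, $\eta=\Delta z/z$ and
$$b=(1-\alpha)\xi+(1+\alpha)\eta=-(1-\alpha^2)\psi,\qquad c=(1-\alpha)\xi-(1+\alpha)\eta .$$
The linear equations give $\mu\langle\xi,\eta\rangle_\pi=\langle\Delta x,\Delta z\rangle=\|\Delta y\|^2\ge0$. Therefore $\|c\|_\pi\le\|b\|_\pi$, and $u=(\Delta y,\Delta\zeta)$ satisfies
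$$u^\top\bar H(x/z)u=\mu\big(\langle\xi,\eta\rangle_\pi+\|\eta\|_\pi^2\big)\le\mu\|b\|_\pi^2 .$$
Since $\eta_i=-\langle\bar g_i,u\rangle/z_i$, Cauchy–Schwarz and (8) yield $\eta_i^2\le\ell_i(x/z)\|b\|_\pi^2/\pi_i\le2\|b\|_\pi^2$. With $c=b-2(1+\alpha)\eta$ we obtain
$$\|c\|_\infty\le\|b\|_\infty+4\|b\|_w,\qquad\|c\|_w\le e^\beta\|b\|_w .$$
Consequently $\|c\|_{[s]}\le(e^\beta+0.4\alpha)\beta$. In particular $\|\xi\|_{[s]}$ and $\|\eta\|_{[s]}$ are $O(\beta)$, so the new point is an iterate for small $c_0$.

*Contraction.* Mark the new quantities by $+$, and write $O(\beta^2)$ for vectors of this size in $\|\cdot\|_{[s]}$. This covers $\ln(\mathbf 1+\xi)-\xi$, $\ln(\mathbf 1+\eta)-\eta$ and, by step 2(c), $\ln(\mu^+/\mu)\mathbf 1$. Using $\xi+\eta=(b+\alpha c)/(1-\alpha^2)$ we find
$$\hat c:=\ln s^+-\ln s=c+O(\beta^2),\qquad\ln\pi^+-\ln\pi=-\psi+\alpha'\hat c+O(\beta^2).$$
Hence
$$\psi^+=\int_0^1\big(\alpha'I-M(se^{t\hat c})\big)\hat c\,dt+O(\beta^2).$$
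By Lemma 7, the norms belonging to the points $se^{t\hat c}$ agree up to a factor $1+O(\beta)$, and
$$\|\psi^+\|_{[s^+]}\le(1+O(\beta))(1-0.9\alpha)(1+0.4\alpha)\beta+O(\beta^2)\le\big(1-\tfrac\alpha2+O(\beta)\big)\beta .$$
For small $c_0$ this is at most $\beta$. ∎

**Theorem 9.** *For every polyhedral model and every center, Algorithm 6 has the following properties.*

(a) *Each iterate satisfies $d+1\le8k$ and $d+1=O(\bar k\ln n)$. In particular $N_\rho\le8(1+1/\rho)k$.*

(b) *Each step decreases $\ln\mu$ by $\Omega\big(1/(\sqrt k\ln^3n)\big)$. For $\bar\varepsilon\le\Lambda$ the total number of steps is*
$$O\big(\sqrt{\bar k}\,\ln^{7/2}(n)\,\ln(n\Lambda/\bar\varepsilon)\big).$$

(c) *If the algorithm is run without stopping, the supremum $d_{\max}$ of its effective dimensions satisfies*
$$\Omega(\bar k/\ln n)\le d_{\max}+1\le O(\bar k\ln n).$$

**Proof.** Put $T=d+1$. By (8), $\Theta\le2\varepsilon/\mu\le6T$.

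(a) Theorem 4 gives $T\le k+\sqrt{6kT}\le4k+T/2$. In the same way Theorem 5(a) gives $T=O(\bar k\ln n)$.

(b) By (8), $\beta^2/\|\mathbf 1\|_{[s]}=\Omega(\alpha^3/\sqrt T)$ and $\varepsilon\le3n\mu$. Insert the two bounds of (a).

(c) Only the lower bound remains. Let $\mu_0$ be the initial parameter and $l=16\ln(6n^3)$. The values of $\mu$ tend to zero, and successive values differ by a factor less than two. So for $\theta^2\le\mu_0/l$ some iterate has $\mu/(2l)\le\theta^2\le\mu/l$. Theorem 5(b) applies to it because $\varepsilon/\Theta\ge\mu/2$, and gives $k(\theta)\le3T+6lT$.

For $\theta^2>\mu_0/l$, formula (6) with the initial $x$ gives
$$k(\theta)-1\le\theta^{-1}\mathbb E\max_i\langle g_i-B^\top x,\omega\rangle\le\theta^{-1}\sqrt{2\Lambda\ln n}=O(1).$$
Thus $\bar k=O((d_{\max}+1)\ln n)$. ∎

By (c), the number $\bar k$ determines the largest effective dimension of the method up to a logarithm on every instance. Because $\bar k\le m+1$, the step count in (b) is, up to logarithms, never worse than the $\sqrt m$ of [8]. It is polylogarithmic whenever $\bar k$ is. Each step also needs the scores $\ell(s)$, which we take to be computed exactly. The theorem counts Newton steps and columns and makes no claim about running time.

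## 5 Instances with Maximal Overshoot

The following instances contain many redundant minorants. These are inactive for all close centers, but their barrier terms push the central path towards a highly degenerate point.

**Theorem 10.** *Let $\rho\ge1$ and $2\le p\le h-3$. There are a semidefinite model of order $h$ and a polyhedral model with $n=h$, each with a center and an iterate on the central path, such that*
$$r\le2+86\rho p^2/h,\qquad N_\rho\ge\begin{cases}\binom{p+1}2-1&\text{in the semidefinite case,}\\ p-1&\text{in the polyhedral case.}\end{cases}$$
*In both cases the central path has $N_\rho\le1$ for all sufficiently small $\mu$. The polyhedral instance has $\bar k\le3+46\rho p^2\ln(n)/n$.*

**Proof.** Let $\mathcal Y$ be the space of trace free matrices in $\mathbb S^p$, restricted to diagonal ones in the polyhedral case. Put $p'=h-1-p\ge2$ and $a=2p\sqrt\rho$. For $y=(t,Y)\in\mathbb R\times\mathcal Y$ define
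$$B_0+By=\operatorname{Diag}\big(0,\ \ aY+(1-p-6ht)I_p,\ \ 1-p'+24ht,\ \ (1-p'+12ht)I_{p'-1}\big).$$
At $y=0$ and $\zeta=1$ the slack is $Z=\operatorname{Diag}(1,pI_p,p'I_{p'})$. With $X=Z^{-1}/3$ this is a central point with $\varepsilon=h/3$ for the center $\hat y=B^\top X=(2h+4h/p',\,0)$. Here $W=Z^{-1}/\sqrt3$. Because $\operatorname{tr}Y=0$, formula (3) gives
$$\|V^\top(0,Y)\|^2=\tfrac43\rho\|Y\|_F^2 .$$
Hence $N_\rho\ge\dim\mathcal Y$.

*Active rank.* Consider any center $(t',Y')$ with $t'\ge h$. Let $(t,Y)$ be its solution and $X_2$ the second diagonal block of an optimal $X$. If $24ht<p'-1$, the last $p'$ diagonal entries are negative and thus inactive. Then (1) gives $t=t'+6h\operatorname{tr}X_2\ge h$, a contradiction. So $24ht\ge p'-1>0$. The last $p'-1$ entries are therefore inactive, and an eigenvalue $\lambda$ of $Y$ can be active only if
$$a\lambda\ge p-1+(p'-1)/4\ge h/4. \tag{9}$$

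By (1) and complementarity,
$$Y=Y'-a\big(X_2-\tfrac{\operatorname{tr}X_2}pI\big),\qquad\langle X_2,Y\rangle=\lambda_{\max}(Y)\operatorname{tr}X_2\ge0 .$$
Taking inner products of the first equation with $Y$ and with $X_2$ shows $\|Y\|_F\le\|Y'\|_F$ and $\lambda_{\max}(Y)\le\lambda_{\max}(Y')$. (If $X_2=0$, then $Y=Y'$.) Close centers have $t'\ge h$ and $\|Y'\|_F^2\le4h/3$. By (9), at most $\frac{4h}3(4a/h)^2\le86\rho p^2/h$ eigenvalues of $Y$ are active, which bounds $r$.

*End of the path.* For $\hat y$ itself the second block is inactive. On the central path $Z$ tends to $Z^*$ as $\mu\to0$, so the second block of $W=\sqrt\mu\,Z^{-1}$ tends to zero. By (3), $V^\top$ tends to zero on $\{0\}\times\mathcal Y$, and eventually $N_\rho\le1$.

*Random centers.* In the polyhedral case put $\theta_0=n/(8a\sqrt{\ln n})$. For $\theta\le\theta_0$, a union bound shows that $t'\ge n$ and $\lambda_{\max}(Y')<n/(4a)$ hold with probability at least $1-1/n$. Then at most two minorants are active, so $k(\theta)\le3$.

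For $\theta>\theta_0$ use (6). The coordinate $t$ contributes the mean of a diagonal entry of a projector, which is at most $1$. The coordinates in $\mathcal Y$ contribute at most $a\sqrt{2\ln n}/\theta_0\le46\rho p^2\ln(n)/n$. ∎

The choice of $p$ gives three conclusions.

- For $p=h-3$ the central path needs almost as many columns as the model has dimensions, although one column suffices at its end. The active set of $\hat y$ alone therefore gives no useful bound.
- For $p^2\ge h/\rho$ we have $N_\rho=\Omega(rh/\rho)$ and $N_\rho=\Omega(\sqrt{kn/\rho})$, respectively. The overshoot terms of Theorems 3 and 4 are thus sharp on the central path, including their dependence on the threshold.
- For fixed $\rho$ and $p\approx\sqrt{n/\ln n}$, the polyhedral instance has $\bar k=O(1)$. The central path needs about $\sqrt{n/\ln n}$ columns, while Algorithm 6 never needs more than $O(\ln n)$.

## 6 Conclusions

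The growth of the preconditioner towards the active dimension observed in [6] is not a general law. Once activity is measured at the accuracy of the current iterate, the worst case on the central path is the geometric mean of model size and active dimension, for semidefinite and polyhedral models alike. For polyhedral models, leverage weights remove the model size, up to logarithms, from both the number of columns and the number of Newton steps.

The results are theoretical and concern feasible iterates of the unconstrained subproblem. We have not tested whether the smaller preconditioners repay the cost of the leverage scores. We also have no semidefinite counterpart of Algorithm 6, which should pay only for those mixed terms that are actually large. Matrix versions of the Lee–Sidford barrier [11] are a natural starting point for one.

## References

[1] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.

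[2] Y.-C. Chu, L.-R. Santos, M. Udell. Randomized Nyström preconditioned interior point-proximal method of multipliers. arXiv:2404.14524.

[3] O. Fercoq, A. Gramfort, J. Salmon. Mind the duality gap: safer rules for the Lasso. ICML 2015.

[4] S. Friedland, R. Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. Pacific J. Math. 62, 1976.

[5] S. Habibi, A. Kavand, M. Kočvara, M. Stingl. Barrier and penalty methods for low-rank semidefinite programming with application to truss topology design. Preprint, 2021.

[6] C. Helmberg. A preconditioned iterative interior point approach to the conic bundle subproblem. arXiv:2110.11496.

[7] C. Helmberg, F. Rendl. A spectral bundle method for semidefinite programming. SIAM J. Optim. 10, 2000.

[8] Y. T. Lee, A. Sidford. Solving linear programs with $\tilde O(\sqrt{\text{rank}})$ linear system solves. arXiv:1910.08033.

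[9] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. Ann. Statist. 28, 2000.

[10] C. A. Rogers. The packing of equal spheres. Proc. London Math. Soc. 8, 1958.

[11] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

[12] K.-C. Toh, M. Kojima. Solving some large scale semidefinite programs via the conjugate residual method. SIAM J. Optim. 12, 2002.

[13] R. Y. Zhang, J. Lavaei. Modified interior-point method for large-and-sparse low-rank semidefinite programs. arXiv:1703.10973.
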